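# Tuning Weights and Prompts on the Training Sample: Near-Optimal Generalisation of Stable Model Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses of in-context learning (ICL) suggest countering distribution shift by reweighting the training samples and choosing a good prompt. When these choices are made on the training sample, the selected model need not be stable, although the *set* of candidate models is. This paper shows that stability of the set suffices. For independent, possibly non-identical samples and bounded losses, a β-stable model family generalises as if it had been fixed in advance, up to logarithmic factors times $\beta+\inf_r\{r+\beta\log\mathcal N(r)\}$. Here $\mathcal N$ is the covering number of the one family produced by the observed sample. In particular, the textbook empirical Rademacher bound holds for that family with this remainder. For $d$-dimensional families and $n$ samples, the resulting rate is $\tilde O(\sqrt{d/n}+\beta d)$, whereas the earlier block argument gives $(\beta d)^{1/3}$ in expectation. The proof rests on a bounded-differences inequality for random sets. Lower bounds show that the remainder is optimal in the worst case, up to logarithms. For smooth Transformers trained by mini-batch gradient descent, we obtain an oracle inequality for weights and prompts selected on the training data.

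## 1 Introduction

The performance of an in-context learner on a new domain depends on the mixture it was trained on and on the prompt it receives. Both are commonly tuned on data that also took part in training.

Wang et al. (2026) bound the target risk of a Transformer by its weighted training loss, its algorithmic stability and a discrepancy term. They then propose to learn the sample weights by minimising such a bound (their Remark 5). Their stability bound (Theorem 4), however, concerns weights fixed before the data are drawn. Their discrepancy estimate (Theorem 3) brings back a supremum over the entire hypothesis space, which stability was meant to avoid.

Between one model and the entire hypothesis space lies the set of models reached by varying the weights and the prompt. If training is stable, this set moves little when a sample is replaced. It may also be small, since many prompts can induce almost the same behaviour (Hendel et al., 2023). But it depends on the sample, so uniform convergence does not apply. Its best member can jump, so stability bounds do not apply either. A union bound over weights and prompts pays for all of them, however few distinct models they produce.

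This paper determines, up to logarithms, the worst-case cost of treating such a set as if it were fixed. Throughout, samples are independent and losses are bounded.

**Table 1: Comparison of guarantees** (✓: provided, ✗: not provided).

| | Covers selection on the sample | Uses only the realised family's complexity | High probability | Cost of data dependence |
|---|---|---|---|---|
| Wang et al. (2026), Theorem 4 | ✗ | one model | ✓ | β and discrepancy |
| Nguyen-Cung & Nguyen (2026) | ✗ | one model | ✓ | $\beta$ |
| Foster et al. (2019), complexity bound | ✓ | ✗ | ✓ | $\beta\sqrt n$ |
| Tuci et al. (2025) | ✓ | ✓ | ✗ | $(\beta d)^{1/3}$ |
| This paper | ✓ | ✓ | ✓ | $\tilde\Theta(\beta d)$ |

The last two entries refer to families of dimension $d$. The contributions are as follows.

**Concentration of Stable Sets:** Theorem 1 shows that a low-entropy random set with bounded differences β in $k$ independent variables fluctuates on the scale $\beta\sqrt k$ in Hausdorff distance. Its elements need no consistent labelling.

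**Generalisation Bounds:** Theorem 2 shows that the worst gap in a stable family is the same on the training sample as on a fresh one, up to sampling noise and an explicit remainder. It also gives an empirical Rademacher bound and a fast rate. Corollary 2 applies it to learned weights and prompts.

**Lower Bounds:** Theorem 3 matches the remainder up to logarithms. One consequence is that, when $\beta\asymp1/n$ and the entropy grows like $r^{-\alpha}$, the rate $\tilde O(n^{-1/2})$ is guaranteed exactly for $\alpha\le1$. For fixed classes the threshold is $\alpha=2$.

## 2 Related Work

One line of work concerns a single stable model. Following Bousquet & Elisseeff (2002), nearly optimal tails were proved by Feldman & Vondrák (2019) and Bousquet et al. (2020), whose dyadic conditioning scheme we adapt. Nguyen-Cung & Nguyen (2026) removed the last logarithm. Dewasurendra (2026) proved a matching lower bound using a rare extreme feature, an idea that also underlies Theorem 3.

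A second line concerns data-dependent classes. Foster et al. (2019) introduced the set stability used here. Their bounds involve either diameter-type quantities or the complexity of families retrained after swapping samples with a ghost sample. Sachs et al. (2023) also use such swaps, while Dupuis et al. (2024) pay an information-theoretic term. The closest result is that of Tuci et al. (2025). Under a weaker, average form of stability, they bound the expected gap by a multiple of $k\beta$ plus the Rademacher complexity on $k$ fresh points. Optimising $k$ gives the cube root in Table 1.

For learned weights, Kuznetsov & Mohri (2018) and Brock & Nagler (2026) give weight-uniform bounds that allow serial dependence but involve the complexity of prescribed hypothesis classes. Bao et al. (2021) analyse the stability of a particular outer optimiser. Our results allow any selection rule.

## 3 Problem Setup

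### 3.1 Stable Model Families

Let $S=(Z_1,\dots,Z_n)$ have independent coordinates $Z_i\sim P_i$ in a space $\mathcal Z$. In ICL, $Z_i$ is a prompt with its output sequence, and the tokens inside it may be arbitrarily dependent.

We identify a model with its loss function $f:[n]\times\mathcal Z\to[0,1]$. The index argument permits weighted losses. Put

$$Pf=\frac1n\sum_{i=1}^n\int f(i,z)\,P_i(dz),\qquad P_Sf=\frac1n\sum_{i=1}^n f(i,Z_i).$$

For a class $F$, define

$$\Phi(F,S)=\sup_{f\in F}|Pf-P_Sf|,\qquad \bar\Phi(F)=\mathbb E_{S'}\Phi(F,S'),\qquad \hat{\mathcal R}_S(F)=\mathbb E_\sigma\sup_{f\in F}\frac1n\sum_i\sigma_if(i,Z_i).$$

Here $S'$ is an independent copy of $S$ and the $\sigma_i$ are independent uniform signs. The class $F$ is held fixed in both expectations. All such quantities are assumed measurable. For losses and their restrictions to finite sets, $\|\cdot\|$ is the supremum norm and $d_H$ is the corresponding Hausdorff distance.

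**Definition 1** (Set stability; Foster et al., 2019). Let $0<\beta\le1$. A map $S\mapsto F(S)$ into nonempty classes is *β-stable* if $d_H(F(S),F(\tilde S))\le\beta$ whenever $S$ and $\tilde S$ differ in one coordinate.

### 3.2 Training with Weighted Mini-batch Gradient Descent

In the application there are $N$ training samples. Let $\mathcal Q$ be any set of probability vectors with $q_i\le b/N$. Let $\mathcal U$ be any set of test-time prompts, such as demonstration sets or soft prefixes. From a fixed initial point in a closed convex set $\Theta$, run

$$\theta^{k+1}=\Pi_\Theta\Big(\theta^k-\eta_k\frac N{|B|}\sum_{i\in B_k}q_i\nabla\ell(\theta^k,Z_i)\Big).$$

Each epoch partitions $[N]$ into batches of size $|B|$, and the step size is constant within an epoch. The schedule is independent of the data, and we condition on it. Write $\tau=\sum_k\eta_k$, and let $\theta(q,S)$ be the output. If $\ell_u(\theta,z)\in[0,1]$ is the test loss under prompt $u$, the *reachable family* is

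$$F(S)=\{\ell_u(\theta(q,S),\cdot):q\in\mathcal Q,\ u\in\mathcal U\}.\tag{1}$$

## 4 Theoretical Analysis

### 4.1 Stability of the Reachable Family

**Assumption 1.** On $\Theta$, for every $z$ and $u$, the gradient $\nabla\ell(\cdot,z)$ is $\gamma$-Lipschitz with norm at most $L_\ell$, and $\ell_u(\cdot,z)$ is $L_\ell$-Lipschitz.

This holds for softmax Transformers with smooth activations and losses, bounded inputs of bounded length, and compact $\Theta$. It excludes ReLU activations. Theorems 1–3 do not use it.

**Proposition 1.** *Under Assumption 1, let $\kappa=2bL_\ell^2\tau e^{b\gamma\tau}$. The loss $\ell_u(\theta(q,S),z)$ changes by at most $\kappa/N$ when one sample is replaced, and by at most $\kappa\|q-q'\|_1$ when $q$ is replaced by $q'$. Hence, if $\kappa\le N$, the family (1) is $\kappa/N$-stable.*

The proof, in Appendix B, is the usual growth recursion (Hardt et al., 2016).

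### 4.2 Concentration of Stable Sets

For $A\subset[0,1]^D$, let $\mathcal N(A,r)$ be the least size of a subset of $A$ that comes within $r$ of every point of $A$. For a class $F$ of losses, let $\mathcal N(F,r)$ be the largest such number among the restrictions of $F$ to at most $3n/\beta^2$ points.

**Definition 2** (Critical entropy). For a class or a subset of $[0,1]^D$, let

$$t(F)=\min\{t\in\{1,2,\dots\}:\ \mathcal N(F,\beta t)\le2^t\}.$$

Always $t(F)\le\lceil1/\beta\rceil$. Testing $t=\max\{1,\lceil r/\beta\rceil,\lceil\log_2\mathcal N(F,r)\rceil\}$ gives

$$\beta\,t(F)\le\beta+\inf_{r>0}\{r+\beta\log_2\mathcal N(F,r)\}.\tag{2}$$

For Lipschitz losses, $\mathcal N$ can be bounded by covering the trained parameters. Its logarithm is also controlled, up to logarithmic factors, by the fat-shattering dimension at a comparable scale (Alon et al., 1997).

**Theorem 1.** *Let $X=(X_1,\dots,X_k)$ have independent, finitely valued coordinates. Let $x\mapsto A(x)\subset[0,1]^D$ be β-stable, and put $\Lambda=\log(4D/\beta)$. There is a deterministic set $A^\circ\subset[0,1]^D$ such that, for every $p\ge1$, with probability at least $1-2e^{-p}$,*

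$$t(A^\circ)\le T\qquad\text{and}\qquad d_H(A(X),A^\circ)\le12\beta\sqrt{kT\Lambda}+4\beta T,$$

*where $T=t(A(X))+p$.*

**Remark 1.** The triangle inequality gives only $\beta k$. Theorem 1 replaces $k$ by $\sqrt k$, at a cost determined by the entropy of the observed set $A(X)$. The other sets $A(x)$ may be arbitrarily large. The proof is in Appendix C.

### 4.3 Generalisation Error Analysis

The main result is proved in Appendix D.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let the samples be independent, let $F$ be a β-stable family of $[0,1]$-valued losses, and let $0<\delta<1$. Put*

$$T=t(F(S))+\log\frac{30n}\delta,\qquad \xi=C\beta T\log^{3/2}\frac{3n}\beta,\qquad \varepsilon=\sqrt{\frac{\log(10/\delta)}{2n}}.$$

*With probability at least $1-\delta$, all of the following hold.*

*(a) The training sample behaves like a fresh sample:*
$$\big|\Phi(F(S),S)-\bar\Phi(F(S))\big|\le\varepsilon+\xi.$$

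*(b) The empirical Rademacher bound holds for the realised family:*
$$\Phi(F(S),S)\le2\hat{\mathcal R}_S(F(S))+3\varepsilon+\xi.$$

*(c) Every $f\in F(S)$ satisfies*
$$|Pf-P_Sf|\le2\sqrt{\frac{T\cdot Pf}n}+\frac{3T}n+\xi.$$

**Remark 2.** For a fixed, totally bounded class, letting $\beta\to0$ in (b) recovers the classical Rademacher bound. For a single model, $t=1$ and $\hat{\mathcal R}_S=0$, and (b) is the optimal stability bound up to logarithms. In every case, once β is known, the right side of (b) is determined by $S$ and $F(S)$ without retraining on other samples.

Below, $\tilde O$ hides logarithms of the sample size, $1/\beta$ and $1/\delta$, and constants depending on $\alpha$.

**Corollary 1** (Rates). *Let $\beta\ge1/n$. On the event of Theorem 2, whenever $F(S)$ satisfies an entropy condition in Table 2 for all $r\in(0,1]$, the corresponding bound holds. The parameters $d\ge1$ and $\alpha>0$ may depend on $S$.*

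**Table 2: Summary of generalisation bounds.**

| Bound on $\log_2\mathcal N(F(S),r)$ | Quantity | Rate |
|---|---|---|
| $d\log(e/r)$ | $\Phi(F(S),S)$ | $\tilde O(\sqrt{d/n}+\beta d)$ |
| $d\log(e/r)$ | $\sup_f(Pf-2P_Sf)$ | $\tilde O(\beta d)$ |
| $r^{-\alpha}$ | $\Phi(F(S),S)$ | $\tilde O(n^{-1/2}+\beta^{1/(1+\alpha)})$ |

We now return to distribution shift. As in Wang et al. (2026), suppose a fixed set $\mathcal I\subset[N]$ of $m$ training samples is related to a target law $P_*$. Let $\mathcal L(q,u)$ be the target risk of the model trained with weights $q$ and prompted with $u$. Let $\hat{\mathcal L}(q,u)$ be its average loss on the samples in $\mathcal I$. With $P_{\mathcal I}=m^{-1}\sum_{i\in\mathcal I}P_i$, define the discrepancy on reachable models only:

$$\operatorname{disc}=\sup_{f\in F(S)}|P_*f-P_{\mathcal I}f|.$$

**Corollary 2** (Learned weights and prompts). *Let the samples be independent, let Assumption 1 hold, and let $\kappa\le N$. Define $\xi$ and $\varepsilon$ as in Theorem 2 with $n=m$ and $\beta=\kappa/N$. With probability at least $1-\delta$, simultaneously for all $q\in\mathcal Q$ and $u\in\mathcal U$,*

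$$|\mathcal L(q,u)-\hat{\mathcal L}(q,u)|\le\mathcal E:=\operatorname{disc}+2\hat{\mathcal R}_{S_{\mathcal I}}(F(S))+3\varepsilon+\xi.$$

*Hence any minimiser $(\hat q,\hat u)$ of $\hat{\mathcal L}$ satisfies*

$$\mathcal L(\hat q,\hat u)\le\inf_{q,u}\mathcal L(q,u)+2\mathcal E.$$

*If the reachable family has entropy at most $d\log(e/r)$, then $\mathcal E=\operatorname{disc}+\tilde O(\sqrt{d/m}+\kappa d/N)$.*

**Remark 3.** The samples in $\mathcal I$ are used for both training and selection. The numbers of parameters, tunable weights and candidate prompts enter only through $\kappa$ and the reachable family. If $b,L_\ell,\gamma$ are constants and $\tau\le(\log N)/(2b\gamma)$, the cost of this reuse is $\tilde O(d/\sqrt N)$.

## 5 Tightness of the Bounds

For a nonempty set $\mathcal Q$ of probability vectors in $\mathbb R^n$, let $t_{\mathcal Q}$ be the largest integer $t\ge0$ such that $\mathcal Q$ contains $2^t$ points at pairwise $\ell_1$-distance greater than $t/n$. Call a learner $(q,S)\mapsto f_{q,S}$ *β-regular* if $f_{q,S}$ changes by at most β under replacement of a sample and is $\beta n$-Lipschitz in $q$ for the $\ell_1$ norm. These are the two properties in Proposition 1.

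**Theorem 3.** *Let $0<\beta\le1$, and let $h$ be an integer with $1\le h\le\min\{n/16,1/\beta\}$.*

*(a) There are an i.i.d. law and a β-stable family for which $F(S)$ always has at most $2^{5h}$ members and diameter at most $\beta h/2$, so that $t(F(S))\le h$, and*

$$\max\{\bar\Phi(F(S)),\hat{\mathcal R}_S(F(S))\}\le\beta h\sqrt{\frac hn},\qquad\Pr\Big(\Phi(F(S),S)\ge\frac{\beta h}8\Big)\ge\frac12.\tag{3}$$

*(b) For every $\mathcal Q$ and every β-regular learner, the family $F(S)=\{f_{q,S}:q\in\mathcal Q\}$ has $t(F(S))\le t_{\mathcal Q}+1$. If $h\le t_{\mathcal Q}/32$, then some β-regular learner and i.i.d. law satisfy (3).*

**Remark 4.** When $h\ll n$ and $\beta h\gg n^{-1/2}$, neither the complexity term nor $\varepsilon$ can account for the gap in (3). The remainder $\xi$ therefore cannot be reduced by more than logarithmic factors. Part (b) gives this conclusion for each weight class separately, with $h\asymp\min\{t_{\mathcal Q},1/\beta\}$. These are worst-case statements about stable learners, and the learner constructed in Appendix E is not gradient descent.

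**Remark 5.** Taking $h=\lfloor d/5\rfloor$, in the allowed range, matches the term $\beta d$ in the first row of Table 2. For small $\beta\ge1/n$, taking $h=\lfloor\beta^{-\alpha/(1+\alpha)}/16\rfloor$ gives entropy at most $r^{-\alpha}$ and a gap of order $\beta^{1/(1+\alpha)}$, matching the last row. For $\beta\asymp1/n$, this exceeds $n^{-1/2}$ by a power of $n$ exactly when $\alpha>1$.

At $\alpha=2$ the example has Rademacher complexity at most $n^{-1/2}$ and a gap of order $\beta^{1/3}$. The cube root in Table 1 is thus unavoidable if only the Rademacher rate is known.

## 6 Conclusion

For independent samples and bounded losses, a stable model family can be analysed as a fixed class. The additional cost is its stability times its realised critical entropy, up to logarithms, and this is sharp in the worst case. This justifies tuning weights and prompts on the training data whenever training is stable and the reachable family is small. It remains open whether the logarithms can be removed, and whether Theorem 2 extends to serially dependent samples.

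# Appendix

## A Proof Sketch and Standard Tools

**Step 1: Concentration of sets.** The distance from a fixed vector to a stable set has bounded differences. A halving argument shows that a small collection of such distances controls the Hausdorff distance.

**Step 2: Decoupling.** We apply Step 1 inside each block of a dyadic partition of the sample. On a block of size $k$, the family is within about $\beta\sqrt{kT}$ of a set that does not depend on the block. Averaging over the block gains a factor $\sqrt{T/k}$, so each level costs about $\beta T$.

**Step 3: General sample spaces.** Drawing the sample from a larger random array reduces the problem to finitely many coordinates.

We use the following standard facts for independent, not necessarily identical, variables (Boucheron et al., 2013; Bartlett & Mendelson, 2002).

- **McDiarmid.** If $g$ has differences bounded by $c$ in each of $k$ variables, then $\Pr(|g-\mathbb Eg|>w)\le2e^{-2w^2/(kc^2)}$.
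- **Bernstein.** A sum of centred variables bounded by 1, with total variance at most $V$, exceeds $\sqrt{2Vu}+2u/3$ in absolute value with probability at most $2e^{-u}$.
- **Maximal inequality.** If each of $Y_1,\dots,Y_M$ averages $n$ independent centred variables, each ranging in an interval of length $2v$, then $\mathbb E\max_j|Y_j|\le v\sqrt{2\log(2M)/n}$.
- **Rademacher bound.** For a fixed class $F$ with values in $[0,1]$, with probability at least $1-3e^{-u}$,
$$\Phi(F,S)\le2\hat{\mathcal R}_S(F)+3\sqrt{u/(2n)}.\tag{4}$$

## B Algorithmic Stability (Proof of Proposition 1)

Compare the runs on $(q,S)$ and $(q',\tilde S)$. Let $\delta_k$ be the Euclidean distance between their iterates, and put

$$e_i=\sup_{\theta\in\Theta}\|q_i\nabla\ell(\theta,Z_i)-q_i'\nabla\ell(\theta,\tilde Z_i)\|_2.$$

Projection is nonexpansive and each weighted batch gradient is $b\gamma$-Lipschitz. Therefore

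$$\delta_{k+1}\le(1+b\gamma\eta_k)\delta_k+\eta_k\frac N{|B|}\sum_{i\in B_k}e_i.$$

Each index is used once per epoch, so $\sum_{k:\,i\in B_k}\eta_kN/|B|=\tau$. The final distance is thus at most $\tau e^{b\gamma\tau}\sum_ie_i$.

Replacing one sample gives $\sum_ie_i\le2bL_\ell/N$. Changing the weights gives $\sum_ie_i\le L_\ell\|q-q'\|_1$. Multiplying by $L_\ell$ and using $b\ge1$ proves both bounds. ∎

## C Concentration of Stable Sets (Proof of Theorem 1)

Let $s$ be the least positive integer with $\Pr(t(A(X))\le s)>e^{-s}$. It exists because $t$ is bounded. Put $E=\{x:t(A(x))\le s\}$.

### C.1 Distance tests

For a real vector $y$ indexed by a nonempty set $J\subset[D]$, define

$$\Delta_y(x)=\inf_{a\in A(x)}\max_{j\in J}|a_j-y_j|.$$

By stability, $\Delta_y$ has differences bounded by β. Put $w(u)=\beta\sqrt{k((s+1)\Lambda+u)}$. For any fixed collection $Y$ of at most $(4D/\beta)^{s+1}=e^{(s+1)\Lambda}$ vectors, McDiarmid's inequality gives

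$$\Pr\Big(\max_{y\in Y}|\Delta_y(X)-\mathbb E\Delta_y|>w(u)\Big)\le2e^{-(s+1)\Lambda-2u}\le e^{-u}.\tag{5}$$

Let $Y_1$ consist of all $y$ with $|J|\le s+1$ and entries in $\beta\mathbb Z\cap[0,1]$. Then $|Y_1|\le(2D/\beta)^{s+1}$. Since $\Pr(E)>e^{-s}$, there is $x^1\in E$ with

$$|\Delta_y(x^1)-\mathbb E\Delta_y|\le w(s)\quad\text{for all }y\in Y_1.\tag{6}$$

Fix a $\beta s$-net $V_0\subset A(x^1)$ with $|V_0|\le2^s$.

### C.2 A tree of medians

This step adapts the halving method (Littlestone, 1988; Hegedüs, 1995). For nonempty $V\subset V_0$, fix a coordinatewise median $g^V$. Thus, for each $j$, both sets

$$\{c\in V:c_j>g^V_j\},\qquad\{c\in V:c_j<g_j^V\}$$

have at most $|V|/2$ elements. Make these $2D$ sets the children of $V$, and grow a tree from the root $V_0$. Empty nodes have no children.

Nonempty nodes have depth at most $s$, so there are at most $(2D)^{s+1}$ of them. Let $Y_2$ be the set of their medians. The collection $Y=Y_1\cup Y_2$ is deterministic and has at most $(4D/\beta)^{s+1}$ members.

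For $u\ge s$, call $x$ *$u$-typical* if $|\Delta_y(x)-\mathbb E\Delta_y|\le w(u)$ for all $y\in Y$.

**Lemma 1.** *Let $x$ be $u$-typical and let $a\in A(x)$. Then some $g\in Y_2$ satisfies $\|a-g\|\le R:=2w(u)+\beta(s+2)$.*

*Proof.* Let $J$ have at most $s+1$ elements, and round $a|_J$ to some $y\in Y_1$ within distance β. Then $\Delta_y(x)\le\beta$. Typicality and (6) give $\Delta_y(x^1)\le\beta+2w(u)$. Passing to the finite net $V_0$, we conclude that

$$\text{some }c\in V_0\text{ satisfies }|c_j-a_j|\le R\text{ for all }j\in J.\tag{7}$$

Now descend the tree from $V_0$. At a nonempty node $V$, stop if $\|a-g^V\|\le R$. Otherwise choose $j$ with $|a_j-g^V_j|>R$, and move to the child on the same side of $g_j^V$ as $a_j$. Every $c\in V$ with $|c_j-a_j|\le R$ belongs to that child.

If the descent never stops, it reaches an empty node within $s+1$ moves. Apply (7) to the coordinates chosen along the way. The resulting $c$ belongs to every visited node, including the empty one, which is impossible. ∎

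### C.3 Final bound

Let $x$ and $x'$ be $u$-typical, let $a\in A(x)$, and take $g$ from Lemma 1. Then $\Delta_g(x)\le R$, so $\Delta_g(x')\le R+2w(u)$. The distance from $a$ to $A(x')$ is therefore at most $2R+2w(u)$. By symmetry,

$$d_H(A(x),A(x'))\le6w(u)+2\beta(s+2).\tag{8}$$

By (5), some $x^\circ\in E$ is $s$-typical, and hence $u$-typical for every $u\ge s$. Set $A^\circ=A(x^\circ)$, so that $t(A^\circ)\le s$.

Given $p\ge1$, take $u=s+p$. Then $X$ is $u$-typical except with probability $e^{-p}$.

Also, $s\le T$ except with probability $e^{-p}$. This is automatic if $s\le p+1$. Otherwise, minimality of $s$ gives

$$\Pr(t(A(X))\le s-1)\le e^{-(s-1)}\le e^{-p}.$$

When both events hold, $(s+1)\Lambda+u\le4T\Lambda$ and $s+2\le2T$, because $T\ge2$ and $\Lambda\ge1$. Substituting in (8) proves the theorem. ∎

## D Generalisation Error Bound (Proof of Theorem 2)

### D.1 Decoupling on a finite array

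Let $X_1,\dots,X_n$ be independent and uniform on $[K]$. Put $D=nK$ and $\Lambda=\log(4D/\beta)$. For $a\in\mathbb R^{n\times K}$ and $I\subset[n]$, define the linear functional

$$\Gamma_I(a)=\sum_{i\in I}\Big(\frac1K\sum_{k=1}^Ka_{ik}-a_{iX_i}\Big),\qquad\Gamma(a)=\frac1n\Gamma_{[n]}(a).$$

**Lemma 2.** *Let $x\mapsto A(x)\subset[0,1]^{n\times K}$ be β-stable, and let $p\ge1$. There are a deterministic finite set $\mathcal C\subset[0,1]^{n\times K}$ and an event of probability at least $1-8ne^{-p}$ on which the following holds for every $T\ge t(A(X))+p$. Put*

$$\rho=12\beta\sqrt{nT\Lambda}+5\beta T,\qquad\xi_0=122\,\beta T\sqrt\Lambda\,(1+\lceil\log_2n\rceil).$$

1. *$|\mathcal C|\le2^T$, and every point of either $A(X)$ or $\mathcal C$ is within $\rho$ of a point of the other.*
2. *If $a\in A(X)$, $c\in\mathcal C$ and $\|a-c\|\le\rho$, then $|\Gamma(a)-\Gamma(c)|\le\xi_0$.*

*Proof.* Split $[n]$ recursively into nearly equal halves, down to singletons. This tree has fewer than $2n$ nodes and depth $\lceil\log_2n\rceil$. Each parent is at most three times as large as its child.

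*Reference sets.* For each node $I$, fix $X_{I^c}$ and apply Theorem 1 to the variables $X_I$. This gives a set $A_I$ depending only on $X_{I^c}$. Put $t_I=t(A_I)$, and choose a $\beta t_I$-net $\mathcal C_I\subset A_I$ of size at most $2^{t_I}$. The set $\mathcal C=\mathcal C_{[n]}$ is deterministic.

Except with probability $4ne^{-p}$, all nodes satisfy

$$t_I\le T,\qquad d_H(A(X),A_I)\le12\beta\sqrt{|I|T\Lambda}+4\beta T.$$

Every point of either $A(X)$ or $\mathcal C_I$ is then within $\rho_I:=12\beta\sqrt{|I|T\Lambda}+5\beta T$ of a point of the other. At the root, this is claim 1.

*Increments.* Let $J$ be a child of $I$. Both $\mathcal C_J$ and $\mathcal C_I$ are determined by $X_{J^c}$. Condition on $X_{J^c}$, apply McDiarmid's inequality to $\Gamma_J(c-c')$, and take a union bound over the at most $2^{t_I+t_J}$ pairs. Except with probability $2e^{-p}$,

$$|\Gamma_J(c-c')|\le\|c-c'\|\sqrt{2|J|(t_I+t_J+p)}\quad\text{for all }c\in\mathcal C_J,\ c'\in\mathcal C_I.$$

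Summing over $J$ costs another $4ne^{-p}$. Together with the trivial bound, we obtain

$$|\Gamma_J(c-c')|\le\|c-c'\|\min\{\sqrt{6|J|T},\,2|J|\}.\tag{9}$$

*Telescoping.* Take $a$ and $c$ as in claim 2. Choose $c_I\in\mathcal C_I$ with $\|a-c_I\|\le\rho_I$, and let $c_{[n]}=c$. If $J^+$ is the parent of $J$, then

$$\|c_J-c_{J^+}\|\le24\beta\sqrt{3|J|T\Lambda}+10\beta T.$$

In (9), use the first entry of the minimum for the first summand and the second entry for the second. This gives

$$|\Gamma_J(c_J-c_{J^+})|\le(24\sqrt{18\Lambda}+20)\,\beta T|J|\le122\,\beta T\sqrt\Lambda\,|J|.$$

At a leaf, $|\Gamma_{\{i\}}(a-c_{\{i\}})|\le2\rho_{\{i\}}\le34\beta T\sqrt\Lambda$. Finally,

$$\Gamma_{[n]}(a-c)=\sum_{i=1}^n\Gamma_{\{i\}}(a-c_{\{i\}})+\sum_{J\ne[n]}\Gamma_J(c_J-c_{J^+}).$$

Since $\sum_{J\neq[n]}|J|\le n\lceil\log_2n\rceil$, claim 2 follows. ∎

### D.2 Consequences on the array

Write $A=A(X)$. For a set $W\subset\mathbb R^{n\times K}$, let $\varphi(W,X)=\sup_{a\in W}|\Gamma(a)|$. Let $\bar\varphi(W)=\mathbb E\,\varphi(W,X')$, where $X'$ is a fresh copy of $X$ and $W$ is held fixed. Let $\hat{\mathcal R}(W)$ be the Rademacher complexity of the vectors $(a_{iX_i})_{i\le n}$, $a\in W$.

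Work on the event of Lemma 2. Its two claims give

$$|\varphi(A,X)-\varphi(\mathcal C,X)|\le\xi_0.\tag{10}$$

We will also use

$$\rho\min\{1,\sqrt{T/n}\}\le17\beta T\sqrt\Lambda.\tag{11}$$

Take a $\beta T$-net $A'\subset A$ of size at most $2^T$. Every point of either $A'$ or $\mathcal C$ is within $2\rho$ of a point of the other. The set

$$W=\{a-c:\ a\in A',\ c\in\mathcal C,\ \|a-c\|\le2\rho\}$$

has at most $4^T$ elements. The maximal inequality, the trivial bound and (11) give

$$\bar\varphi(W)\le4\rho\min\{1,\sqrt{T/n}\}\le68\beta T\sqrt\Lambda.$$

The same bound holds for $\hat{\mathcal R}(-W)$. Passing from $A'$ to $A$ changes $\bar\varphi$ by at most $2\beta T$. Hence

$$|\bar\varphi(A)-\bar\varphi(\mathcal C)|\le\xi_0,\qquad\hat{\mathcal R}(\mathcal C)\le\hat{\mathcal R}(A)+\xi_0.\tag{12}$$

Since $\mathcal C$ is deterministic, McDiarmid's inequality and (4) apply to it. Except with probability $2\delta/10+3\delta/10$,

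$$|\varphi(\mathcal C,X)-\bar\varphi(\mathcal C)|\le\varepsilon,\qquad\varphi(\mathcal C,X)\le2\hat{\mathcal R}(\mathcal C)+3\varepsilon.$$

Combining these with (10) and (12) yields

$$|\varphi(A,X)-\bar\varphi(A)|\le\varepsilon+2\xi_0,\qquad\varphi(A,X)\le2\hat{\mathcal R}(A)+3\varepsilon+3\xi_0.\tag{13}$$

For the fast rate, let $\bar a$ be the mean of the $D$ entries of $a$, and let $|a|_2$ be their root mean square. Apply Bernstein's inequality to each $c\in\mathcal C$ with $u=\log|\mathcal C|+p$, which is at most $2T$ on our event. Except with probability $2e^{-p}$,

$$|\Gamma(c)|\le2|c|_2\sqrt{T/n}+\frac{4T}{3n}\quad\text{for all }c\in\mathcal C.$$

If $a\in A$ and $\|a-c\|\le\rho$, then $|c|_2\le|a|_2+\rho\le\sqrt{\bar a}+\rho$. For $T\le n$, Lemma 2 and (11) now give

$$|\Gamma(a)|\le2\sqrt{\bar aT/n}+\frac{4T}{3n}+2\xi_0\quad\text{for all }a\in A.\tag{14}$$

For $T>n$, inequality (14) is trivial.

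### D.3 Reduction to the array

We use a supersample (compare Steinke & Zakynthinou, 2020) with $K=\lceil\beta^{-2}\rceil+1$ columns, so that $D=nK\le3n/\beta^2$. Draw independent $Z_{ik}\sim P_i$ and independent uniform selectors $X_i$. For $x\in[K]^n$, put $S_x=(Z_{ix_i})_{i\le n}$. Then $S=S_X$ has the required law.

Given the array, the map

$$A(x)=\{(f(i,Z_{ik}))_{i,k}:f\in F(S_x)\}$$

is β-stable, and $t(A(X))\le t(F(S))$. Take $p=\log(30n/\delta)$ and $T=t(F(S))+p$. Then (13) and (14) apply conditionally on the array. Moreover, $\xi_0$ is at most a universal multiple of $\beta T\log^{3/2}(3n/\beta)$.

It remains to replace array averages by expectations. Condition now on $(X,S)$, which fixes $F=F(S)$ and $t=t(F)$. The $n'=n(K-1)\ge\beta^{-2}$ unselected entries are independent and keep their original laws.

*Risks.* Let $P'f$ be the average of $f$ over the unselected entries. By Definition 2 and the maximal inequality, the Rademacher complexity of $F$ on these entries is at most

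$$\beta t+\sqrt{2\log(2^{t+1})/n'}\le3\beta t.$$

By (4), except with probability $3e^{-p}$, we have $\sup_f|P'f-Pf|\le6\beta t+3\beta\sqrt p\le6\beta T$. If $a$ is the array of values of $f$, then $|\bar a-P'f|\le1/K\le\beta$. Hence

$$|\bar a-Pf|\le7\beta T,\qquad|\Phi(F,S_x)-\varphi(A,x)|\le7\beta T\quad\text{for all }f\in F,\ x\in[K]^n.\tag{15}$$

*The fresh-sample gap.* Let $\Psi$ be the average of $\Phi(F,S_x)$ over all $x$ with $x_i\ne X_i$ for every $i$. As a function of the unselected entries, $\Psi$ has mean $\bar\Phi(F)$ and differences bounded by $1/n'$. Thus $|\Psi-\bar\Phi(F)|\le\beta\sqrt p$, except with probability $2e^{-p}$.

A uniform $X'$ can be coupled with a uniform such $x$ so that each coordinate differs with probability $1/K$. Changing one coordinate moves $\Phi(F,\cdot)$ by at most $1/n$, so $|\Psi-\mathbb E_{X'}\Phi(F,S_{X'})|\le1/K$. With (15), this gives

$$|\bar\Phi(F)-\bar\varphi(A)|\le9\beta T.\tag{16}$$

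Parts (a) and (b) follow from (13), (15) and (16), because $\hat{\mathcal R}(A)=\hat{\mathcal R}_S(F)$. Part (c) follows from (14), (15) and

$$2\sqrt{\bar aT/n}\le2\sqrt{T\cdot Pf/n}+7\beta T+T/n.$$

The total failure probability is at most $(8n+7)e^{-p}+\delta/2\le\delta$. The three conclusions involve only $S$, so they hold under its original law. ∎

### D.4 Proofs of Corollaries 1 and 2

For entropy $d\log(e/r)$, take $r=\beta$ in (2) to get $T=\tilde O(d)$. Dudley's entropy bound gives $\hat{\mathcal R}_S=O(\sqrt{d/n})$, so Theorem 2(b) yields the first row of Table 2. Theorem 2(c) implies $Pf\le2P_Sf+10T/n+2\xi$, which yields the second row because $\beta\ge1/n$.

For entropy $r^{-\alpha}$, take $r=\beta^{1/(1+\alpha)}$ in (2). Dudley's bound gives $\hat{\mathcal R}_S=\tilde O(n^{-1/2}+n^{-1/\alpha})$, and $n^{-1/\alpha}\le\beta^{1/(1+\alpha)}$. This yields the third row.

For Corollary 2, condition on the samples outside $\mathcal I$. By Proposition 1, the family (1) is $\kappa/N$-stable in the remaining $m$ samples. Apply Theorem 2(b) and add the discrepancy. Using this uniform bound at $(\hat q,\hat u)$ and at any competitor gives the oracle inequality. The stated rate follows from $T=\tilde O(d)$ and Dudley's bound, as above. ∎

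## E Lower Bounds (Proof of Theorem 3)

### E.1 The construction

Let $\pi(j)=\Pr(\mathrm{Bin}(n,\tfrac12)\ge j)$ and $j_0=\lceil3n/4\rceil$. Put

$$M=2^{5h},\qquad K=1+\Big\lfloor\frac1{2\pi(j_0)}\Big\rfloor\ge2.$$

Let each $Z_i$ be uniform on $\{0,1\}^{M\times K}$, viewed as $M$ groups of $K$ features. Define the score and the lead of feature $k$ in group $l$ by

$$s_{lk}=\sum_{i=1}^n(Z_i)_{lk},\qquad\lambda_{lk}=\Big(s_{lk}-\max_{k'\ne k}s_{lk'}\Big)_+.$$

At most one lead in each group is nonzero. Let $F(S)=\{f_1,\dots,f_M\}$, where

$$f_l(z)=\frac12-\frac\beta4\sum_{k=1}^K\min\{\lambda_{lk},h\}\,(2z_{lk}-1).$$

Each $f_l$ is within $\beta h/4\le1/4$ of the constant $1/2$. This gives the range and diameter bounds.

Replacing one sample changes at most two leads in each group, each by at most 2. Thus each $f_l$ changes by at most β, and the family is β-stable.

With $F(S)$ held fixed, each $f_l-\frac12$ is a multiple of a single sign feature. The maximal inequality therefore bounds both $\bar\Phi(F(S))$ and $\hat{\mathcal R}_S(F(S))$ by

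$$\frac{\beta h}4\sqrt{\frac{2\log(2M)}n}\le\beta h\sqrt{\frac hn}.$$

### E.2 Some member overfits

Since $1\le h\le n/16$, we have $j_0+h\le7n/8$. For $j+1\le7n/8$, the ratio of the binomial masses at $j$ and $j+1$ is $(j+1)/(n-j)\le7$. Hence $\pi(j)\le8\pi(j+1)$.

Call a group *successful* if one of its scores is at least $j_0+h$ and all the others are below $j_0$. This has probability

$$K\,\pi(j_0+h)\,(1-\pi(j_0))^{K-1}\ge\frac{\pi(j_0+h)}{4\pi(j_0)}\ge2^{-3h-2}\ge\frac1M.$$

The groups are independent, so some group $l$ succeeds with probability at least $1-1/e$. Its leading feature has lead at least $h$ and score at least $3n/4$. Thus $Pf_l=\frac12$, while $P_Sf_l\le\frac12-\beta h/8$. This proves (a).

### E.3 Arbitrary weight classes

Put $t=t_{\mathcal Q}+1$. A maximal subset of $\mathcal Q$ with pairwise distances greater than $t/n$ has fewer than $2^t$ points and is a $t/n$-net. A β-regular learner maps it to a $\beta t$-net of $F(S)$. Hence $t(F(S))\le t_{\mathcal Q}+1$.

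Now let $h\le t_{\mathcal Q}/32$. Choose $q^1,\dots,q^M\in\mathcal Q$ at pairwise distance greater than $2h/n$. At any $q$, at most one of the numbers $b_l(q)=(h-n\|q-q^l\|_1)_+$ is nonzero. Define

$$f_{q,S}(z)=\frac12-\frac\beta4\sum_{l,k}\min\{\lambda_{lk},b_l(q)\}\,(2z_{lk}-1).$$

Stability in $S$ follows as in E.1. Changing $q$ to $q'$ alters at most two of the minima, each by at most $n\|q-q'\|_1$. The learner is therefore β-regular.

We have $f_{q^l,S}=f_l$, so the lower bound in (3) persists. Every $f_{q,S}$ lies on a segment joining the constant $\frac12$ to some $f_l$, so the upper bounds in (3) persist as well. This proves (b). ∎
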